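# Low-Congestion Shortcuts in Product Networks via Total-Variation Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *shortcut quality* $\mathrm{SQ}(G)$ of a network governs the distributed complexity of many global problems. For their Laplacian solver, Anagnostides ⓡ Lenzen ⓡ Haeupler ⓡ Zuzic ⓡ Gouleakis proved that taking the Cartesian product with a *clique* increases it by at most a polylogarithmic factor. We determine the shortcut quality of *every* Cartesian product up to such factors.

Specifically, if $G_1,\dots,G_d$ are connected graphs whose product has $n$ nodes, then $\mathrm{SQ}(G_1\square\cdots\square G_d)=\widetilde\Theta(\max_i \mathrm{SQ}(G_i))$. The hidden power of $\log n$ depends neither on $d$ nor on the degrees, and the upper bound holds for all graphs between the Cartesian and the strong product. Some loss is necessary: squaring a graph can raise its shortcut quality from at most $5$ to $\Omega(\log n/\log\log n)$. As an application, on products of planar graphs with known topology and diameter $D$, a minimum spanning tree takes $\widetilde O(D)$ rounds, and a Laplacian system takes $n^{o(1)}D\log(1/\varepsilon)$ rounds.

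Moreover, node-disjoint paths in a Cartesian product can always be rerouted, with polylogarithmic congestion, so that each path changes dimension only polylogarithmically many times. A constant number of changes can force polynomial congestion.

Both upper bounds follow from one approximation theorem. If a function on a product has, for each direction separately, a uniform approximation of small variation in that direction, then one approximation works for all directions at once, at a polylogarithmic loss.

## 1 Introduction

*Low-congestion shortcuts* [GH16] let many disjoint, connected parts of a network communicate internally at the same time. The best guarantee that a network $G$ offers for all choices of parts is its shortcut quality $\mathrm{SQ}(G)$. When the topology is known, this parameter determines the round complexity of minimum spanning tree (MST) up to polylogarithmic factors [HWZ21]. It also determines that of Laplacian solving, at fixed accuracy, up to $n^{o(1)}$ factors [ALHZG23]. To turn these results into running times, one needs ways to evaluate $\mathrm{SQ}(G)$.

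The solver of Anagnostides ⓡ Lenzen ⓡ Haeupler ⓡ Zuzic ⓡ Gouleakis [ALHZG23] rests on one such evaluation. To handle overlapping parts, they introduce the *layered graph* $\widehat G_\rho$, which consists of $\rho$ copies of $G$ with a clique on the copies of each node. They show that $\mathrm{SQ}(\widehat G_\rho)=\widetilde O(\mathrm{SQ}(G))$, even though two layers can already increase the minor density polynomially. The layered graph is the Cartesian product $G\square K_\rho$, and products are also a standard way to build interconnection networks. This suggests the following question:

> *Is the shortcut quality of every product network determined by that of its factors?*

The argument for cliques projects a routing instance to $G$, splits it into easy instances, and assigns these to different layers. It depends on the fact that a terminal reaches any layer in one hop. In a general product, reaching the assigned layer is itself a routing problem, and it may be infeasible with low congestion. A packet may have to move in the first factor to gain bandwidth in the second, then in the second to gain bandwidth in the first, and so on. Shortcuts inside the factors do not shorten a path that alternates at every step. So there is a second question:

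> *How many times must a low-congestion routing alternate between the factors?*

We answer both questions up to polylogarithmic factors.

### 1.1 Overview of Contributions and Techniques

Throughout, $G_1,\dots,G_d$ are connected graphs with at least two nodes each. Their Cartesian product $G_\square$ and strong product $G_\boxtimes$ share a node set $V$ of size $n$, so $d\le\log_2 n$. We put
$$q:=\max_i \mathrm{SQ}(G_i).$$
The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides absolute powers of $\log n$.

#### 1.1.1 The Shortcut Quality of a Product

Our main result says that a product is about as hard as its hardest factor.

**Theorem 1.1.**

1. *Every graph $G$ with $G_\square\subseteq G\subseteq G_\boxtimes$ satisfies $\mathrm{SQ}(G)=O(q\,d\log^4 n)$.*
2. *$\mathrm{SQ}(G_\square)\ge q/2-O(\log n)$.*

*In particular, $\mathrm{SQ}(G_\square)=\widetilde\Theta(q)$.*

The layered-graph theorem of [ALHZG23] is the upper bound for $d=2$ and $G_2=K_\rho$; our proof does not use it. The loss in Theorem 1.1 is linear in $d$, whereas iterating a two-factor bound would give a power of $\log n$ that grows with $d$. Part 2 is false for strong products (Observation 4.4).

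For an example, take the Cartesian square of a complete binary tree. It has a clique minor of order $\Omega(\sqrt n)$ [DMWW24, Section 2] and conductance $O(1/\sqrt n)$. Bounds based on minor density or mixing time therefore do not improve on $\sqrt n$. Theorem 1.1 gives $O(\log^5 n)$.

Combining the theorem with known algorithms and lower bounds yields the following.

**Corollary 1.2.** *Let $G_\square\subseteq G\subseteq G_\boxtimes$.*

- *In Supported-CONGEST, MST on $G$ takes $\widetilde O(q)$ rounds, and $\rho$-congested part-wise aggregation with $\rho\le\mathrm{poly}(n)$ takes $\widetilde O(\rho q)$ rounds. A Laplacian system can be solved with error $\varepsilon$ in $n^{o(1)}q\log(1/\varepsilon)$ rounds.*
- *In CONGEST, a Laplacian system can be solved in $n^{o(1)}\mathrm{poly}(q)\log(1/\varepsilon)$ rounds.*
- *On $G_\square$, MST and Laplacian solving with $\varepsilon\le 1/2$ require $\widetilde\Omega(q)$ rounds in both models.*

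*If all factors have minor density at most $\delta$, then $q=\widetilde O(\delta D)$, where $D$ is the diameter of $G$.*

#### 1.1.2 Routing with Few Turns

A path in $G_\square$ *turns* whenever two consecutive edges change different coordinates. Our second result holds whatever the shortcut quality of the factors.

**Theorem 1.3.** *Consider a family of paths in $G_\boxtimes$ (for instance, in $G_\square$) with node congestion $\rho\le\mathrm{poly}(n)$. Each path can be replaced by a path in $G_\square$ with the same endpoints and $O(d\log^2 n)$ turns, so that the new family has node congestion $O(\rho\, d^2\log^3 n)$.*

One construction shows that neither theorem can be made independent of $n$.

**Theorem 1.4.** *For infinitely many $n$ there is a graph $F$ with $\sqrt n$ nodes and $\mathrm{SQ}(F)\le5$ such that:*

1. *$F\square F$ contains node-disjoint paths for which, for every integer $\tau\ge1$, any replacement paths with the same endpoints and fewer than $\tau$ turns each have edge congestion at least $n^{1/(20\tau)}/216$;*
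2. *$\mathrm{SQ}(F\square F)=\Omega(\log n/\log\log n)$.*

Thus polylogarithmic congestion can require $\Omega(\log n/\log\log n)$ turns.

#### 1.1.3 Merging Approximations

We work with the dual of routing. An obstruction to short paths of low congestion is a function $f$ that differs greatly between paired terminals but has few large jumps along edges. In a graph with good shortcuts, such a function is uniformly close to one of small *node variation*, meaning that its level sets are bounded by small node cuts. This rules out many disjoint paths between those terminals.

In a product, we can apply this fact inside every copy of $G_i$. We obtain $d$ different approximations of $f$, each smooth in one direction and uncontrolled in the others. Our main technical result (Theorem 3.3) merges them into one.

The proof has two steps. First, total-variation denoising in one direction never increases the variation in another, which merges the approximations with an $\ell_2$ error. Second, we turn this into an $\ell_\infty$ error by alternating denoising with clamping to a slowly widening band around $f$. The losses of the iterations add up rather than multiply, which keeps the total polylogarithmic. To pass to the strong product, we show by an entropy argument that its node cuts are comparable to those of the Cartesian product, whatever the degrees.

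### 1.2 Further Related Work

Good shortcuts are known for planar graphs [GH16], graphs of small minor density [GH21], and well-mixing graphs [GKS17], among others. To our knowledge, the only previous result on shortcut quality under products with an arbitrary factor is the layered-graph theorem of [ALHZG23]. Shortcuts of quality $\widetilde O(\mathrm{SQ}(G))$ can be constructed distributedly when the topology is known [HWZ21]. For unknown topologies, [HRG22] achieves quality $n^{o(1)}\mathrm{poly}(\mathrm{SQ}(G))$. Our results are structural, and Corollary 1.2 relies on these constructions.

Permutations in a product of two graphs can be routed in three phases, each within one factor [BA91, ACG94]. That guarantee is in terms of the worst permutation of each factor. Theorem 1.3 competes with the congestion of the given instance, which by Theorem 1.4 is impossible with constantly many phases. Isoperimetric constants of products are also well understood [CT98], but they control only the sparsest cut.

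Several of our tools are borrowed. The dual viewpoint is a form of the *moving cuts* of [HWZ20, HWZ21], and the reduction from parts to paths follows [HWZ21]. Node variation is the Lovász extension of the maximum-matching cut function of [Vat12], whose submodularity is shown in [ST16]. Total-variation denoising is due to [ROF92]. Lemma 3.4 adapts the observation of Crandall and Tartar [CT80] that maps preserving order and mass are $\ell_1$ contractions. Composing smoothing operators is a familiar device in interpolation theory, and the resampling in Lemma 3.7 is the copy trick from the study of information inequalities [ZY98].

## 2 Preliminaries

**General notation.** Graphs are finite and undirected, and paths are simple. The *node congestion* of a family of paths is the largest number of them containing one node. *Edge congestion* is defined likewise. We write $a_+=\max(a,0)$. For functions, $\le$, $\vee$ (maximum) and $\wedge$ (minimum) are pointwise. The indicator of a set $A$ is $\mathbf 1_A$.

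**Products.** Let $V=V(G_1)\times\dots\times V(G_d)$. An *$i$-edge* joins two nodes that differ only in coordinate $i$ and are adjacent in that coordinate. The $i$-edges form a spanning subgraph $G^{(i)}$ whose components, the *$i$-layers*, are copies of $G_i$. The Cartesian product is $G_\square=\bigcup_i G^{(i)}$. In $G_\boxtimes$, two distinct nodes are adjacent if they are equal or adjacent in every coordinate. A path is *straight* if it lies in one layer.

**Communication models.** In CONGEST, each edge carries $O(\log n)$ bits per synchronous round, and nodes initially know only their neighbors and their own input. In Supported-CONGEST they also know the graph. Edge weights are polynomially bounded and belong to the input. Upper bounds hold with high probability, and lower bounds refer to the worst input on the given graph.

**Definition 2.1** (Shortcut Quality [GH16, HWZ21]). Let $P_1,\dots,P_m$ be disjoint node sets (*parts*) of a connected graph $F$, each inducing a connected subgraph. A *shortcut* is a list of subgraphs $H_1,\dots,H_m$ of $F$. Its *dilation* is the largest diameter of a graph $F[P_k]\cup H_k$. Its *congestion* is the largest number of the $H_k$ containing one edge. Its *quality* is the sum of the two. $\mathrm{SQ}(F)$ is the least $Q$ such that every choice of parts has a shortcut of quality at most $Q$.

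**Observation 2.2.** *Node-disjoint paths in $F$, each with at least one edge, can be replaced by paths with the same endpoints whose lengths and edge congestion are at most $\mathrm{SQ}(F)$.*

Indeed, use the paths as parts and take shortest paths in $F[P_k]\cup H_k$. An edge lies in at most one $F[P_k]$, and the dilation is at least $1$.

**Known results.** The next theorem is used only for Corollary 1.2. The *minor density* of a graph is the largest ratio of edges to nodes in a simple minor. In *$\rho$-congested part-wise aggregation*, every node lies in at most $\rho$ connected parts, and each part must compute an aggregate, such as the sum, of its nodes' values. In MST, all nodes also learn the weight of the tree.

**Theorem 2.3.** *Let $G$ be a connected $n$-node network of diameter $D$.*

- [HWZ21] *In Supported-CONGEST, MST on $G$ has round complexity $\widetilde\Theta(\mathrm{SQ}(G))$.*
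- [ALHZG23] *In Supported-CONGEST, $\rho$-congested part-wise aggregation with $\rho\le\mathrm{poly}(n)$ takes $\widetilde O(\rho\,\mathrm{SQ}(G))$ rounds. Laplacian solving takes $n^{o(1)}\mathrm{SQ}(G)\log(1/\varepsilon)$ rounds, and requires $\widetilde\Omega(\mathrm{SQ}(G))$ rounds for $\varepsilon\le1/2$. In CONGEST it takes $n^{o(1)}\mathrm{poly}(\mathrm{SQ}(G))\log(1/\varepsilon)$ rounds.*
- [GH21] *If $G$ has minor density $\delta$, then $\mathrm{SQ}(G)=\widetilde O(\delta D)$.*

Besides the theorems of Menger and Kőnig, we use three standard facts.

**Fact 2.4** ([Bou85, LLR95]). *For every metric $\mathrm{dist}$ on $n\ge2$ points there is a random $1$-Lipschitz real function $f$ with $\mathbb E|f(x)-f(y)|\ge \mathrm{dist}(x,y)/\gamma$ for all $x,y$, where $\gamma=O(\log n)$ depends only on $n$.*

**Fact 2.5** ([Mor65]). *Let $\phi:\mathbb R^m\to\mathbb R$ be convex and $\mu>0$. Then $\phi(w)+\mu\|w-v\|_2^2$ has a unique minimizer $w$, and the map $v\mapsto w$ is $1$-Lipschitz in $\ell_2$.*

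**Fact 2.6** (Chernoff Bound). *If $X$ is a sum of independent indicators and $\mathbb EX\le c$, then $\Pr[X\ge 2c+t]\le2^{-t}$.*

## 3 Smoothing Functions on a Product

This section develops the analytic part of the argument. Section 3.1 defines node variation, Section 3.2 proves the merging theorem, and Section 3.3 treats the strong product.

### 3.1 Node Variation

Parts are disjoint in their nodes, so we need a version of total variation that charges nodes rather than edges.

**Definition 3.1** (Node Variation). Let $F$ be a graph and $u:V(F)\to\mathbb R$. An *envelope* of $u$ is a pair of functions $u^-\le u\le u^+$ such that $u^-(x)\le u^+(y)$ for every ordered pair of adjacent nodes $x,y$. Equivalently, the intervals $[u^-,u^+]$ of adjacent nodes intersect. The *cost* of the envelope is $\sum_x(u^+(x)-u^-(x))$. The *node variation* $\beta_F(u)$ is the minimum cost of an envelope.

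For $A\subseteq V(F)$, let $\nu_F(A)$ be the least number of nodes that cover all edges leaving $A$. By Kőnig's theorem, this is also the size of a largest matching of such edges. The following properties are verified in Appendix A.1.

**Lemma 3.2.** *For every graph $F$:*

- (a) *$\beta_F$ is a seminorm and is unchanged by adding a constant to its argument.*
- (b) *$\beta_F(u\vee v)+\beta_F(u\wedge v)\le\beta_F(u)+\beta_F(v)$.*
- (c) *If pairs $(s_k,t_k)$ are joined by paths in $F$ of node congestion at most $\rho$, then $\sum_k|u(s_k)-u(t_k)|\le\rho\,\beta_F(u)$.*
- (d) *$\beta_F(u)=\int_{\mathbb R}\nu_F(\{u>s\})\,ds$. In particular, $\beta_F(\mathbf 1_A)=\nu_F(A)$.*

On the product we write $\beta_i:=\beta_{G^{(i)}}$ and $\beta_\Sigma:=\sum_i\beta_i$. Thus $\beta_i(u)$ is the sum of the node variations of $u$ on the $i$-layers.

### 3.2 The Merging Theorem

Let $L:=\lceil\log_2n\rceil+1$. The goal of this subsection is the following result.

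**Theorem 3.3** (Merging). *Let $h>0$, and let $f,u_1,\dots,u_d:V\to\mathbb R$ satisfy $\|u_i-f\|_\infty\le h$ for all $i$. Then there is $u:V\to\mathbb R$ with*
$$\|u-f\|_\infty\le 3dLh\qquad\text{and}\qquad\beta_\Sigma(u)\le 3L\sum_{i=1}^d\beta_i(u_i).$$

For a parameter $\mu>0$, define the denoising operator in direction $i$ by
$$J_iv:=\arg\min_w\ \big(\beta_i(w)+\mu\|w-v\|_2^2\big).$$
By Lemma 3.2(a) and Fact 2.5, it is well defined and $1$-Lipschitz in $\ell_2$. The product structure enters through the next lemma.

**Lemma 3.4.** *If $j\ne i$, then $\beta_j(J_iv)\le\beta_j(v)$ for every $v$.*

*Proof.* The objective is a sum over the $i$-layers. Hence $J_i$ applies one and the same map $J:\mathbb R^{V(G_i)}\to\mathbb R^{V(G_i)}$ on every $i$-layer.

First, $J$ preserves the sum of the entries. Adding a constant to $w$ does not change its variation, and the best constant makes the entries of $w-v$ sum to zero.

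Second, $J$ preserves order. Let $g\le g'$, $w=Jg$ and $w'=Jg'$. We have
$$\|w\wedge w'-g\|_2^2+\|w\vee w'-g'\|_2^2\le\|w-g\|_2^2+\|w'-g'\|_2^2 .$$
Indeed, a node with $w\le w'$ contributes equally to both sides. At any other node, the left side minus the right side is $2(w-w')(g-g')\le0$. By Lemma 3.2(b), the objective of $w\wedge w'$ for $g$ plus that of $w\vee w'$ for $g'$ is therefore at most the sum of the two optima. Uniqueness gives $w=w\wedge w'$, that is, $w\le w'$.

Now let $(v^-,v^+)$ be an optimal envelope of $v$ in $G^{(j)}$. Then $J_iv^-\le J_iv\le J_iv^+$. Consider a $j$-edge $xy$, and let $\Lambda_x,\Lambda_y$ be the $i$-layers through its ends. *All* corresponding nodes of these two layers are joined by $j$-edges. Thus $v^-|_{\Lambda_x}\le v^+|_{\Lambda_y}$ as functions on $V(G_i)$. Applying $J$ gives $(J_iv^-)(x)\le(J_iv^+)(y)$. So $(J_iv^-,J_iv^+)$ is an envelope of $J_iv$ in $G^{(j)}$. Its cost is $\beta_j(v)$ because $J$ preserves sums. ∎

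This already merges approximations in the Euclidean norm. It will matter that the variations have coefficient exactly $1$ on both sides.

**Lemma 3.5** (Euclidean Merging). *For all $v,v_1,\dots,v_d:V\to\mathbb R$ and $\mu>0$ there is $w$ with*
$$\beta_\Sigma(w)+\frac\mu d\|w-v\|_2^2\le\sum_{i=1}^d\big(\beta_i(v_i)+\mu\|v_i-v\|_2^2\big).$$

*Proof.* Put $g_0=v$, $g_i=J_ig_{i-1}$ and $w=g_d$. Let $z_i=J_{i-1}\cdots J_1v_i$. Lemma 3.4 gives $\beta_i(z_i)\le\beta_i(v_i)$, and the Lipschitz property gives $\|z_i-g_{i-1}\|_2\le\|v_i-v\|_2$. Comparing the minimizer $g_i$ with the candidate $z_i$, we obtain
$$\beta_i(g_i)+\mu\|g_i-g_{i-1}\|_2^2\le\beta_i(v_i)+\mu\|v_i-v\|_2^2 .$$
By Lemma 3.4 again, $\beta_i(w)\le\beta_i(g_i)$. Now sum over $i$ and use $\|w-v\|_2^2\le d\sum_i\|g_i-g_{i-1}\|_2^2$. ∎

It remains to eliminate the nodes at which the error is large. We charge a price for each such node and quadruple the price in every iteration.

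*Proof of Theorem 3.3.* By scaling, assume $h=1$. Let $B=\sum_i\beta_i(u_i)$. If $B=0$, then $u_i$ is constant on every $i$-layer. In that case $f$ varies by at most $2$ on each layer and by at most $2d$ overall, so a constant $u$ suffices.

Suppose $B>0$, and let $\lambda_j=4^jB/n$. We construct functions $w_0,\dots,w_L$ such that
$$\beta_\Sigma(w_j)+\lambda_j|U_j|\le(2j+1)B,\qquad\text{where } U_j:=\{x:|w_j(x)-f(x)|>(2d+1)j\}.\tag{1}$$
The function $w_0=0$ satisfies (1).

Given $w_j$, let $K=(2d+1)j+1$ and clamp $w_j$ around $f$ and around each $u_i$:
$$v=\big(w_j\vee(f-K)\big)\wedge(f+K),\qquad v_i=\big(w_j\vee(u_i-K)\big)\wedge(u_i+K).$$
Outside $U_j$ we have $|w_j-f|\le K-1$ and $|w_j-u_i|\le K$, so $v=v_i=w_j$ there. Everywhere, $|v-v_i|\le|f-u_i|\le1$. Therefore $\|v_i-v\|_2^2\le|U_j|$. Moreover, Lemma 3.2(a) and (b) give $\beta_i(v_i)\le\beta_i(w_j)+2\beta_i(u_i)$.

Let $w_{j+1}$ be the function given by Lemma 3.5 with $\mu=\lambda_j/d$. Then
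$$\beta_\Sigma(w_{j+1})+\frac{\lambda_j}{d^2}\|w_{j+1}-v\|_2^2\le\beta_\Sigma(w_j)+2B+\lambda_j|U_j|\le(2j+3)B .$$
On $U_{j+1}$ we have $|w_{j+1}-f|>K+2d$, while $|v-f|\le K$. Hence $\|w_{j+1}-v\|_2^2\ge4d^2|U_{j+1}|$, and (1) holds for $j+1$.

Finally, $2^L\ge2n$, so (1) gives
$$|U_L|\le\frac{(2L+1)n}{4^L}\le\frac{2L+1}{2^{L+1}}<1 .$$
Thus $u=w_L$ is within $(2d+1)L\le3dL$ of $f$ everywhere, and $\beta_\Sigma(u)\le(2L+1)B\le3LB$. ∎

### 3.3 The Strong Product

A diagonal edge can be simulated by a detour along Cartesian edges. With unbounded degrees, however, many detours may meet in one node. The next lemma shows that node cuts are comparable nonetheless.

**Lemma 3.6.** *Every $u:V\to\mathbb R$ satisfies $\beta_{G_\boxtimes}(u)\le2d\,\beta_\Sigma(u)$.*

We first count the corners of diagonal edges in a product of two graphs. Write $x\simeq x'$ if the two nodes are equal or adjacent.

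**Lemma 3.7.** *Let $F_1,F_2$ be graphs, and let $A,A'\subseteq V(F_1)\times V(F_2)$ both have size $k$. Let $\mathcal E$ be the set of all tuples $(x,y,x',y')$ with*
$$(x,y)\in A,\qquad (x',y')\in A',\qquad x\simeq x',\qquad y\simeq y' .$$
*Let $X$ and $Y$ be the sets of pairs $(x',y)$ and $(x,y')$, respectively, that arise from tuples in $\mathcal E$. If $\mathcal E$ contains a perfect matching between $A$ and $A'$, then $|X||Y|\ge k^2$.*

*Proof.* Assume $k\ge1$. Consider the distributions on $\mathcal E$ under which $(x,y)$ is uniform on $A$ and $(x',y')$ is uniform on $A'$. The matching provides one. Choose one of maximum entropy $\eta=\mathsf H(x,y,x',y')$.

Resample $x$ and $y'$ independently from their conditional distributions given $(x',y)$. This preserves the laws of the triples $(x,y,x')$ and $(y,x',y')$. Every constraint on our distribution involves only one of these triples, so the new distribution is admissible. Its entropy is at most $\eta$, which means that
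$$\mathsf H(x,y,x')+\mathsf H(y,x',y')-\mathsf H(x',y)\le\eta .$$
Resampling $x'$ and $y$ given $(x,y')$ shows in the same way that
$$\mathsf H(x,y,y')+\mathsf H(x,x',y')-\mathsf H(x,y')\le\eta .$$
By the submodularity of entropy,
$$\mathsf H(x,y,x')+\mathsf H(x,y,y')\ge\eta+\mathsf H(x,y),\qquad \mathsf H(y,x',y')+\mathsf H(x,x',y')\ge\eta+\mathsf H(x',y').$$
Together these four inequalities give
$$\log|X|+\log|Y|\ge\mathsf H(x',y)+\mathsf H(x,y')\ge\mathsf H(x,y)+\mathsf H(x',y')=2\log k .\qquad∎$$

*Proof of Lemma 3.6.* We claim that for any two graphs and any node set $S$ of their product,
$$\nu_{F_1\boxtimes F_2}(S)\le2\,\nu_{F_1\square F_2}(S).\tag{2}$$
Let $C$ be a smallest cover of the Cartesian edges leaving $S$. Take a largest matching of strong-product edges leaving $S$, and discard the at most $|C|$ edges that touch $C$. The remaining $k$ edges match a set $A\subseteq S\setminus C$ to a set $A'$ disjoint from $S\cup C$.

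Define $\mathcal E,X,Y$ as in Lemma 3.7. For a tuple in $\mathcal E$, the sequence $(x,y),(x',y),(x',y')$ is a Cartesian walk, possibly with a stationary step. It leaves $S$, and neither of its ends lies in $C$. Hence $(x',y)\in C$. Likewise $(x,y')\in C$. So $X,Y\subseteq C$, and Lemma 3.7 gives $k\le|C|$. This proves (2).

Now split the $d$ factors into two groups of at most $\lceil d/2\rceil$ each, and let $F_1,F_2$ be their strong products. The number $\nu_{F_1\square F_2}(S)$ is at most the sum of the corresponding cover numbers over all copies of $F_1$ and $F_2$. Applying (2) and then induction inside each copy yields
$$\nu_{G_\boxtimes}(S)\le2^{\lceil\log_2d\rceil}\sum_i\nu_{G^{(i)}}(S)\le 2d\sum_i\nu_{G^{(i)}}(S).$$
The lemma follows from Lemma 3.2(d). ∎

We record the conclusion of this section in the form that we will use.

**Corollary 3.8.** *Suppose that the pairs $(s_k,t_k)_{k\in I}$ are joined by paths in $G_\boxtimes$ of node congestion at most $\rho$. If $h>0$ and $\|u_i-f\|_\infty\le h$ for all $i$, then*
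$$\sum_{k\in I}|f(s_k)-f(t_k)|\le6dL\Big(h|I|+\rho\sum_i\beta_i(u_i)\Big).$$

*Proof.* Take $u$ from Theorem 3.3. Replacing $f$ by $u$ changes each term by at most $6dLh$. By Lemmas 3.2(c) and 3.6, the sum for $u$ is at most $2d\rho\,\beta_\Sigma(u)\le6dL\rho\sum_i\beta_i(u_i)$. ∎

## 4 Shortcuts and Turns in Product Networks

We now convert Corollary 3.8 into routings, and then prove the lower bound of Theorem 1.4.

### 4.1 From Functions to Routes

To treat lengths and turns together, consider a finite set of *moves*. Each move joins two nodes of $V$, can be traversed both ways, and uses a subset of a set $R$ of *resources*. We assume that the moves connect $V$. A *route* is a sequence of consecutive moves.

Given prices $\ell:R\to\mathbb R_{\ge0}$, let $\ell(m)$ be the total price of the resources of a move $m$. Call $f:V\to\mathbb R$ *$\ell$-feasible* if $|f(x)-f(y)|\le1+\ell(m)$ whenever a move $m$ joins $x$ and $y$.

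**Lemma 4.1.** *Let $(s_k,t_k)_{k\in I}$ be pairs of nodes, where $|I|,|R|\le\mathrm{poly}(n)$, and let $a,c\ge1$. Suppose that for all prices $\ell$, all $\ell$-feasible $f$ and all $I'\subseteq I$,*
$$\sum_{k\in I'}|f(s_k)-f(t_k)|\le a|I'|+c\|\ell\|_1 .$$
*Then the pairs can be joined by routes of $O(a\log n)$ moves each, so that every resource is used by $O(c\log^2n)$ routes.*

The proof combines convex duality, Fact 2.4 and randomized rounding. It is given in Appendix A.2.

### 4.2 Shortcut Quality

We use the shortcuts of the factors only through the following lemma.

**Lemma 4.2.** *Let $F$ be a connected graph with $\mathrm{SQ}(F)\le q$, where $q\ge1$. Let $\ell:E(F)\to\mathbb R_{\ge0}$, and suppose that $|f(x)-f(y)|\le1+\ell(xy)$ for every edge $xy$. Then there is $u$ with $\|u-f\|_\infty\le2q$ and $\beta_F(u)\le2q\|\ell\|_1$.*

*Proof.* After adding a constant, assume $f\ge0$. For each integer $j\ge0$ let
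$$S_j=\{f\le2qj\},\qquad T_j=\{f\ge2q(j+1)\}.$$
For an edge $e=xy$, let $a_j(e)$ be the length of the part of $[2qj,2q(j+1)]$ that lies between $f(x)$ and $f(y)$. Then $\sum_ja_j(e)=|f(x)-f(y)|\le1+\ell(e)$, and consequently
$$\sum_j(a_j(e)-1)_+\le\ell(e).\tag{3}$$

Let $k_j$ be the largest number of node-disjoint $S_j$–$T_j$ paths. By Observation 2.2 there are $k_j$ paths from $S_j$ to $T_j$ with lengths and edge congestion at most $q$. Along each of them the values $a_j(e)$ sum to at least $2q$, so the values $(a_j(e)-1)_+$ sum to at least $q$. Summing over the paths gives $k_jq\le q\sum_e(a_j(e)-1)_+$. By (3), $\sum_jk_j\le\|\ell\|_1$.

By Menger's theorem, some set $X_j$ of $k_j$ nodes meets every $S_j$–$T_j$ path. Let $A_j$ consist of $T_j$ and all nodes reachable from $T_j\setminus X_j$ in $F-X_j$. Then $A_j\cap S_j=\emptyset$, and $X_j$ covers the edges leaving $A_j$. Also, $A_j$ is empty for large $j$.

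Define $u=2q\sum_j\mathbf 1_{A_j}$. Lemma 3.2(a) and (d) give $\beta_F(u)\le2q\sum_jk_j\le2q\|\ell\|_1$. If $2qm\le f(x)<2q(m+1)$, then $x\in A_j$ for all $j<m$ and $x\notin A_j$ for all $j>m$. Hence $|u(x)-f(x)|\le2q$. ∎

We first prove the upper bound for parts that are paths.

**Lemma 4.3.** *Node-disjoint paths in $G_\boxtimes$ can be replaced by paths in $G_\square$ with the same endpoints, length $O(qd\log^2n)$ and edge congestion $O(qd\log^3n)$.*

*Proof.* Let the moves be the edges of $G_\square$, each using itself as its only resource. Let $f$ be $\ell$-feasible. Applying Lemma 4.2 on every $i$-layer gives a function $u_i$ with $\|u_i-f\|_\infty\le2q$. The layers partition the edges, so $\sum_i\beta_i(u_i)\le2q\|\ell\|_1$. Corollary 3.8, applied to any subfamily of the paths, verifies the hypothesis of Lemma 4.1 with $a=c=12dLq$. ∎

*Proof of Theorem 1.1.* **Part 1.** Choose a spanning tree of each part and take its heavy-path decomposition. This partitions the nodes of the tree into paths, such that every path in the tree meets $O(\log n)$ of them, each in a subpath.

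Number the nodes of each heavy path consecutively from $0$. A *block of level $j$* is a subpath whose nodes have the numbers $m2^j,\dots,(m+1)2^j-1$ for some integer $m$. For each $j$ with $1\le j\le\log_2n$, the blocks of level $j$ from all parts are node-disjoint. Apply Lemma 4.3 to each level separately, and let $H_k$ be the union of the replacement paths of the blocks of $P_k$.

Summing over the levels, the congestion is $O(qd\log^4n)$. Every subpath of a heavy path splits into $O(\log n)$ blocks, where blocks of level $0$ are single nodes. So any two nodes of $P_k$ are joined by $O(\log^2n)$ replacement paths and edges of $G[P_k]$. Every other node of $H_k$ lies on a replacement path that ends in $P_k$. The dilation is therefore also $O(qd\log^4n)$.

**Part 2.** Fix parts $P_1,\dots,P_m$ in a factor $G_i$, and copy them into all $N=n/|V(G_i)|$ of the $i$-layers. The copies are valid parts of $G_\square$. Take a shortcut for them with congestion $c$ and dilation $h$, where $c+h\le\mathrm{SQ}(G_\square)$.

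For each $k$, independently choose a uniformly random copy of $P_k$. Let $H_k$ be the projection to $G_i$ of the subgraph assigned to that copy. Projection does not increase distances, so $G_i[P_k]\cup H_k$ has diameter at most $h$. An edge of $G_i$ has $N$ preimages, each in at most $c$ subgraphs, so its expected congestion is at most $c$. By Fact 2.6 and a union bound, some outcome has congestion at most $2c+O(\log n)$. Hence $\mathrm{SQ}(G_i)\le2\,\mathrm{SQ}(G_\square)+O(\log n)$.

The last assertion follows because $d\le\log_2n$ and $\mathrm{SQ}(G_\square)\ge1$. ∎

Corollary 1.2 now follows from Theorem 2.3. For its last sentence, note that projecting $G$ onto a factor does not increase distances, so every factor has diameter at most $D$.

The strong product, in contrast, can be much easier than its factors. There are $m$-node graphs of diameter $O(\log m)$ and shortcut quality $\widetilde\Omega(\sqrt m)$ [DHK+12, GH16]. The next observation, proved in Appendix A.2, therefore shows that Part 2 does not extend to $G_\boxtimes$.

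**Observation 4.4.** *Every connected $m$-node graph $F$ of diameter $D$ satisfies $\mathrm{SQ}(F\boxtimes K_m)=O(D+\log m)$.*

### 4.3 Routing with Few Turns

*Proof of Theorem 1.3.* Let the moves be the straight paths, and let the resources of a move be its nodes. There are at most $\rho n\le\mathrm{poly}(n)$ pairs.

Let $f$ be $\ell$-feasible. For each direction $i$ define
$$u_i^+(x)=\min\{f(y)+\ell(P)\ :\ P\text{ is a path in }G^{(i)}\text{ from some node }y\text{ to }x\},$$
where the one-node path is allowed. Put $u_i^-=u_i^+-\ell$ and $u_i=f\wedge u_i^+$.

Feasibility gives $u_i^+\ge f-1$, so $\|u_i-f\|_\infty\le1$. The one-node path shows that $u_i^-\le f$, and hence $u_i^-\le u_i\le u_i^+$. If $xy$ is an $i$-edge, then a path ending in $y$ can be extended to $x$, or cut off at $x$ if it already contains $x$. Thus $u_i^+(x)\le u_i^+(y)+\ell(x)$, which says that $u_i^-(x)\le u_i^+(y)$. So $(u_i^-,u_i^+)$ is an envelope, and $\beta_i(u_i)\le\|\ell\|_1$.

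By Corollary 3.8, Lemma 4.1 applies with $a=6dL$ and $c=6\rho d^2L$. We obtain walks made of $O(d\log^2n)$ straight paths, such that every node lies on $O(\rho d^2\log^3n)$ of the walks. Erasing loops leaves a subsequence of the edges of each walk, so it does not increase the number of turns. ∎

### 4.4 Lower Bound

In the following construction, the larger cliques of a factor lie behind the smaller cuts. Traffic can cross a small cut in one factor only after it has spread over a large clique in the other.

*Proof of Theorem 1.4.* Fix an integer $t\ge2$ and let $M=4^t$. The graph $F$ consists of disjoint cliques $A_0,\dots,A_t$ with $|A_i|=2^{t+i}$. For each $i\ge1$, it also has a matching of size $2^{t-i}$ between $A_i$ and $A_0$. Then $n=|V(F)|^2<2^{4t+2}\le2^{5t}$.

An induced path in $F$ has at most two nodes in each clique, and they are consecutive. Since it can change cliques only through $A_0$, it has at most six nodes. Every connected induced subgraph thus has diameter at most $5$, and the empty shortcut shows that $\mathrm{SQ}(F)\le5$.

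Partition the nodes of $F\square F$ into *cells* $C_{i,j}=A_i\times A_j$. For $i\ge1$, the cells $C_{i,j}$ and $C_{0,j}$ are joined by a matching of size $M2^{j-i}$, and so are $C_{j,i}$ and $C_{j,0}$. There are no other edges between cells.

**Many disjoint paths.** Consider the sequence of distinct cells that starts with $C_{0,0},C_{1,0},C_{1,1}$ and continues, for $j=1,\dots,t-1$, with
$$C_{0,j},\quad C_{j+1,j},\quad C_{j+1,0},\quad C_{j+1,j+1}.$$
Consecutive cells differ in one coordinate and are joined by a matching of size at least $M/2$.

We follow this sequence by a random walk, starting at a uniform node of $C_{0,0}$. To reach the next cell, the walk changes only the relevant coordinate. It steps within its clique to the end of a uniformly random edge of the relevant matching of $F$, crosses that edge, and steps to a uniform node of the new clique. Steps inside a clique may be stationary. By induction, the crossing edge is uniform in the matching between the two cells, and the final position is uniform in the new cell.

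The walk has at most three positions in each cell, each uniform on a set of at least $M/2$ nodes. So it visits any given node with probability at most $6/M$. A node set separating $C_{0,0}$ from $C_{t,t}$ must therefore have at least $M/6$ nodes. By Menger's theorem, there are at least $M/6$ node-disjoint paths from $C_{0,0}$ to $C_{t,t}$.

**Few turns force congestion.** Let $f=\max(i,j)$ on $C_{i,j}$, and define the *jump* of an edge as the absolute difference of $f$ across it. An edge between $C_{i,j}$ and $C_{0,j}$ has jump $(i-j)_+$. Hence, for each $r\ge1$, at most $2tM2^{-r}$ edges have jump $r$.

Let $s=t/(2\tau)$, and call an edge *steep* if its jump exceeds $s$. The total jump of all steep edges is at most
$$2tM\sum_{r>s}r2^{-r}\le2tM\,2^{-s/2}\sum_{r\ge1}r2^{-r/2}\le18\,tM\,2^{-s/2}.\tag{4}$$

A replacement path consists of at most $\tau$ straight segments, and $f$ rises along it from $0$ to $t$. The segments that raise $f$ by more than $s$ therefore raise it by at least $t/2$ in total. Consider such a segment, say from $C_{i,j}$ to $C_{i',j}$. Then $i'>\max(i,j)$, so the segment enters $C_{i',j}$ from $C_{0,j}$. The edge it uses has jump $i'-j$, which is at least the rise of the whole segment. Thus the steep edges of each replacement path have total jump at least $t/2$.

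Comparing with (4), some edge lies on at least
$$\frac{(M/6)(t/2)}{18\,tM\,2^{-s/2}}=\frac{2^{t/(4\tau)}}{216}\ge\frac{n^{1/(20\tau)}}{216}$$
replacement paths. This proves Part 1.

For Part 2, let $Q=\mathrm{SQ}(F\square F)$. Observation 2.2 gives replacement paths with fewer than $Q$ turns and edge congestion at most $Q$. Hence $216\,Q\ge n^{1/(20Q)}$, which implies $Q=\Omega(\log n/\log\log n)$. ∎

## 5 Conclusions

Up to polylogarithmic factors, the shortcut quality of a Cartesian product is that of its worst factor. Every bound on the shortcut quality of a graph class therefore carries over to products of graphs from that class.

Two questions remain open. For two factors, the worst ratio $\mathrm{SQ}(G_\square)/q$ lies between $\Omega(\log n/\log\log n)$ and $O(\log^4n)$, and we have not determined its order. Also, our proof is not a distributed construction. It would be useful to combine shortcut algorithms for the factors into one for the product, with polylogarithmic overhead and without knowledge of the topology.

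## A Omitted Proofs

### A.1 Proofs from Section 3

*Proof of Lemma 3.2.* (a) Envelopes can be added, multiplied by nonnegative scalars, and shifted by constants. Also, $(-u^+,-u^-)$ is an envelope of $-u$ of the same cost as $(u^-,u^+)$.

(b) The pairs $(u^-\vee v^-,u^+\vee v^+)$ and $(u^-\wedge v^-,u^+\wedge v^+)$ are envelopes of $u\vee v$ and $u\wedge v$. Their costs have the same sum as those of $(u^-,u^+)$ and $(v^-,v^+)$.

(c) Fix an optimal envelope. Along the $k$-th path, consecutive intervals $[u^-(x),u^+(x)]$ intersect. Their union is therefore an interval containing $u(s_k)$ and $u(t_k)$. So $|u(s_k)-u(t_k)|$ is at most the sum of their lengths. Now sum over $k$.

(d) Suppose that $X$ covers the edges leaving $A$. Then $(\mathbf 1_{A\setminus X},\mathbf 1_{A\cup X})$ is an envelope of $\mathbf 1_A$ of cost $|X|$, so $\beta_F(\mathbf 1_A)\le\nu_F(A)$. If $c_1<\dots<c_m$ are the values of $u$, then
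$$u=c_1+\sum_{j<m}(c_{j+1}-c_j)\mathbf 1_{\{u>c_j\}} .$$
By (a), $\beta_F(u)$ is at most the integral.

Conversely, fix an optimal envelope and put $X_s=\{x:u^-(x)\le s<u^+(x)\}$, so that $\beta_F(u)=\int|X_s|\,ds$. Consider an edge $xy$ with $u(x)>s\ge u(y)$. If $x\notin X_s$, then $s<u^-(x)\le u^+(y)$, and so $y\in X_s$. Hence $|X_s|\ge\nu_F(\{u>s\})$. ∎

### A.2 Proofs from Section 4

*Proof of Lemma 4.1.* For prices $\ell$, let $\mathrm{dist}_\ell$ be the shortest-route metric in which a move $m$ costs $1+\ell(m)$. Its $1$-Lipschitz functions are $\ell$-feasible. Fact 2.4 and the hypothesis give, for every $I'\subseteq I$,
$$\sum_{k\in I'}\mathrm{dist}_\ell(s_k,t_k)\le\gamma a|I'|+\gamma c\|\ell\|_1 .\tag{5}$$

Fix a nonempty $I'$. Consider all ways of choosing a route of fewer than $n$ moves for each of its pairs; these include all choices of shortest routes. Associate with each choice a vector $z$, where $z_0$ is the total number of moves and $z_r$ is the number of those moves that use resource $r$. We claim that the convex hull of these vectors meets the set
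$$\{z:\ z_0\le\gamma a|I'|,\ \ z_r\le\gamma c\text{ for all }r\in R\}.$$
Otherwise, strict separation gives nonnegative coefficients $(\ell_0,\ell)$ such that every choice of routes satisfies
$$\ell_0z_0+\sum_r\ell(r)z_r>\ell_0\gamma a|I'|+\gamma c\|\ell\|_1 .$$
There are finitely many choices, so we may perturb $\ell_0$ to be positive and then scale it to $1$. Choosing shortest routes now contradicts (5).

We thus have random routes for $I'$ with at most $\gamma a|I'|$ moves in total and load at most $\gamma c$ on each resource, both in expectation. For at least half of the pairs, the expected number of moves is at most $2\gamma a$. Condition the route of each such pair on having at most $4\gamma a$ moves. By Markov's inequality this event has probability at least $1/2$, so the expected loads of these pairs at most double. Set these pairs aside and repeat with the others.

Starting from $I'=I$, after $O(\log n)$ repetitions every pair has a distribution over routes of at most $4\gamma a$ moves. The total expected load of each resource is $O(\gamma c\log n)$. Sample the routes independently. By Fact 2.6 and a union bound over $R$, in some outcome every resource is used by $O(\gamma c\log n+\log n)=O(c\log^2n)$ routes. ∎

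*Proof of Observation 4.4.* Fix a breadth-first spanning tree of $F$. For each part, independently choose a uniformly random map $\varphi:V(F)\to V(K_m)$. Assign to the part the copy of the tree on the nodes $(x,\varphi(x))$. Also assign to it the edge from each of its own nodes $(x,y)$ with $y\ne\varphi(x)$ to $(x,\varphi(x))$. The dilation is at most $2D+2$.

An edge of the second kind serves at most two parts. There are at most $m^2$ parts, and a given edge lies in the tree of a given part with probability at most $1/m^2$. By Fact 2.6 and a union bound, some outcome has congestion $O(\log m)$. ∎
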